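# On the Stability of Noise-Injected Adversarial Training: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial loss can be non-smooth even when the clean loss is smooth, and this harms algorithmic stability. Xing, Song and Cheng (2021) showed that injecting noise mitigates the problem in linear regression and classification. We give a short proof of their theorem based on one inequality: a gradient step is nonexpansive at any point where a suitable paraboloid touches the loss from above. This inequality controls the distance between two training trajectories. Through a volume comparison, it also shows that the injected noise rarely misses such points. The proof needs no covering argument, no formula for the attack, and no assumption on the data distribution. It also removes the square-root terms from the original bound.

## 1 Introduction

A robust model should remain accurate on attacked data that it has not seen during training. Adversarial training (Madry et al., 2018) fits attacked training samples, and algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016) is one way to show that the fit generalizes. The standard stability argument requires a smooth loss, but maximizing over attacks destroys smoothness.

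Xing, Song and Cheng (2021), abbreviated as XSC, addressed this by adding Gaussian noise to the parameters and the data. Their main result has two parts. Their Theorem 2 bounds the stability in terms of the probability of meeting a non-smooth point, and their Lemma 1 (formally, Lemma 3) shows that this probability vanishes. The first part is proved by a second-moment recursion. The second requires a separate gradient calculation for each model. For regression, it also uses a small-ball assumption on the residuals, a grid over the parameter ball, and Bernstein's inequality.

This paper reproves both parts. Their lower bound, optimization bound and network results are separate statements, which we do not revisit. Our contributions are as follows.

- We derive both parts from one inequality for convex functions (Lemma 1). A volume comparison (Lemma 2) replaces the model-specific smoothness calculations and the uniform concentration argument.
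- We track the distance between trajectories instead of its square. The recursion then telescopes, and the square-root terms of the original bound never appear (Theorem 1).
- The proof applies to every fixed pair of neighboring datasets, all learning rates, and every $\mathcal L_p$ attack. It also accounts for the unbounded support of the noise.

## 2 Related Works

**Stability of gradient methods** Hardt et al. (2016) used nonexpansive gradient steps to prove stability for smooth convex losses. Our recursion follows theirs, with one more exceptional event. For non-smooth convex losses, Bassily et al. (2020) showed that an additional term of order $\eta\sqrt T$ is unavoidable in high dimension.

**Stability in adversarial training** Xiao et al. (2022) analyzed noiseless adversarial training through approximate smoothness, at the cost of a term proportional to the attack strength. Xiao et al. (2024) obtained stability for a different algorithm based on the Moreau envelope. Ding et al. (2024) applied randomized smoothing (Duchi et al., 2012) to federated adversarial training, with an error term that decreases in the number of noise draws per step. These results do not give the theorem of XSC, and we know of no later proof of it.

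**Contact sets of convex functions** Bounding the size of a contact set through a 1-Lipschitz map is a classical idea. See McMullen (1974), Slodkowski (1984) and Azagra et al. (2023). The version with paraboloids, which we borrow, is the contraction property of the *vertex map* in Harvey and Lawson (2013); see also Payne and Redaelli (2023, Lemma 3.19). Our observation is that the vertex map is the training step, so a single inequality gives both the volume estimate and stability. We prove that inequality by the usual co-coercivity argument (Nesterov, 2004, Theorem 2.1.5), with smoothness assumed at one point only. No result from these works is assumed below.

## 3 Stability of adversarial training

Section 3.1 describes the algorithm, and Section 3.2 states the result to be proved.

### 3.1 Notations

**Adversarial loss** Let $l(w,x,y)$ be convex and differentiable in the parameter $w\in\mathbb R^d$, and continuous in $(w,x)$. Write $\|\cdot\|$ for the Euclidean norm and $B_p(0,\epsilon)$ for the closed $\mathcal L_p$ ball. The adversarial loss
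$$h(w;x,y)=\max_{z\in B_p(0,\epsilon)}l(w,x+z,y)$$
is convex in $w$. The algorithm computes an attack $A'$ within Euclidean distance $\Delta\varepsilon$ of some maximizer $A$, both chosen measurably. Put
$$g(w;x,y)=\nabla_w l(w,x+A,y),\qquad \widehat g(w;x,y)=\nabla_w l(w,x+A',y),$$
where the attack is held fixed when differentiating. The convex function $l(\cdot,x+A,y)$ lies below $h$ and equals it at $w$, so $g$ is a subgradient of $h$.

**Noise injection** Each iteration draws fresh independent noise $\delta\sim N(0,\xi^2I_d/d)$ and $\widetilde x_i\sim N(x_i,\xi_0^2I_d/d)$, and a uniform index $I\in\{1,\dots,n\}$. SGD performs the update
$$\theta^{(t)}=\Pi\Big(\theta^{(t-1)}-\eta_t\,\widehat g(\theta^{(t-1)}+\delta;\widetilde x_I,y_I)\Big),$$
where $\Pi$ is the projection onto $B_2(0,r)$. GD averages the gradient over $I$ before projecting.

**Argument stability** Let $S_1\sim S_2$ be datasets of size $n\ge3$ that differ in one sample. As in XSC, the two runs $\theta_1^{(t)}$ and $\theta_2^{(t)}$ share the initialization in $B_2(0,r)$, the indices and the noise. Put $\Delta_t=\|\theta_1^{(t)}-\theta_2^{(t)}\|$. Unless stated otherwise, the datasets are fixed, and $P$ and $\mathbb E$ refer to the algorithm.

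**The smooth event** Given $B^*,\zeta>0$, let $E$ be the event that $w=\theta+\delta$ satisfies
$$\|g(v;\widetilde x,y)-g(w;\widetilde x,y)\|\le \frac{B^*}{\zeta}\|v-w\|\quad\text{for all }v.$$
Let $P(E^c|S)$ be the supremum over $\theta\in B_2(0,r)$ of the average of $P(E^c)$ over $(x,y)\in S$. Our results also hold with a maximum in place of this average.

### 3.2 The bound of Xing, Song and Cheng

XSC consider $\mathcal L_2$ attacks on linear regression, logistic regression and a convex smoothed hinge loss. They assume Gaussian covariates and take $\xi d\log n\to0$ and $\xi_0=\xi/L^*$. Here $L^*$ is a high-probability bound on the Lipschitz constant of the loss in $w$. Similarly, $\kappa^*$ bounds that of $\nabla_w l$ in $x$. Both are absorbed into $O(\cdot)$.

Their result is that, for suitable $\zeta\ll\xi$ and with probability tending to one over the data,
$$P_j:=P(E^c|S_j)=o(1),\qquad j=1,2,\tag{1}$$
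and both GD and SGD with $\eta_t\le\zeta/B^*$ satisfy
$$\mathbb E\Delta_T=O\bigg(\Big[\sqrt{P_1+P_2}+\frac1{\sqrt n}\Big]\sqrt{\sum_t\eta_t^2}+\Big[\Delta\varepsilon+\frac1n+P_1+P_2\Big]\sum_t\eta_t\bigg).\tag{2}$$
Their sums begin at an index $t_0$, which we take to be $1$. Our proof works equally from any fixed time before which the runs agree.

## 4 Improving the stability

We first identify points at which a training step cannot separate the two runs, and then show that noise usually lands on them. All proofs are in Appendix A.

### 4.1 Contact points

For a convex function $h:\mathbb R^d\to\mathbb R$ and $\eta>0$, define the *contact set* $C_\eta(h)$ as the set of $w$ for which some vector $g_w$ satisfies
$$h(v)\le h(w)+\langle g_w,v-w\rangle+\frac{\|v-w\|^2}{2\eta}\quad\text{for all }v.\tag{3}$$

**Lemma 1.** *If $w\in C_\eta(h)$, then $g_w$ is the only subgradient of $h$ at $w$. For every $u\in\mathbb R^d$ and every subgradient $g_u$ at $u$,*
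$$\|(u-\eta g_u)-(w-\eta g_w)\|\le\|u-w\|.$$

Since $u$ is arbitrary, only one of the two runs needs to be at a contact point.

### 4.2 Effect of the injected noise

Lemma 1 also forces the contact set to be large. Any point $a$ can serve as the center of a paraboloid, which we lower until it touches the graph of $h$. The gradient step sends the touching point back to $a$. The contact points in a ball are therefore mapped onto almost the whole ball, by a map that cannot increase volume. This leads to the following estimate.

**Lemma 2.** *Let $h$ be convex and $\theta\in\mathbb R^d$. Suppose that at every $w$ there is a subgradient of norm at most $G(1+\|w-\theta\|/r)$. Then*
$$P\big(\theta+\delta\notin C_\eta(h)\big)\le\eta dG\Big(\frac1r+\frac1\xi\Big).$$

Under Gaussian noise, the gradient of the squared loss is unbounded. We therefore express the Lipschitz constants through moments. Write $|Y|_m=(\mathbb E|Y|^m)^{1/m}$ and $k=\log n$.

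**Assumption 1.** *There are a function $G$ and numbers $L,\kappa$ such that, for every $(x,y)\in S_1\cup S_2$ and $\theta\in B_2(0,r)$:*

*(a) $\|g(w;\widetilde x,y)\|\le G(\widetilde x,y)\max\{1,\|w\|/r\}$ for all $w$ and $\widetilde x$, and $\big|G(\widetilde x,y)(1+\|\delta\|/r)\big|_k\le L$;*

*(b) $\mathbb E\|\widehat g(\theta+\delta;\widetilde x,y)-g(\theta+\delta;\widetilde x,y)\|\le\kappa\Delta\varepsilon$.*

Lemma 3 below shows that this assumption holds automatically in the models of XSC. Define
$$q(\eta)=\sup_{\theta\in B_2(0,r)}\frac1n\sum_{(x,y)\in S_1}P\big(\theta+\delta\notin C_\eta(h(\cdot\,;\widetilde x,y))\big).$$

**Theorem 1.** *Under Assumption 1, for any positive learning rates, both GD and SGD satisfy*
$$\mathbb E\Delta_T\le2\sum_{t=1}^T\eta_t\Big[\kappa\Delta\varepsilon+eL\Big(\frac1n+q(\eta_t)\Big)\Big].$$
*Moreover, $q(\eta)\le\eta dL(1/r+1/\xi)$.*

### 4.3 Regression and classification

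The three models have the form $l(w,x,y)=\phi(x^\top w,y)$, where $\phi(\cdot,y)$ is convex and
$$|\phi'(s,y)|\le b(y)+c_1|s|,\qquad|\phi'(s,y)-\phi'(s',y)|\le c_2|s-s'|.\tag{4}$$
For linear regression $(b,c_1,c_2)=(2|y|,2,2)$, and for logistic regression $(b,c_1,c_2)=(1,0,1/4)$. The conditions of XSC on the smoothed hinge loss require convexity and give a bounded Lipschitz derivative, so (4) holds with $c_1=0$.

Let $\bar\epsilon$ bound the Euclidean norms of the exact and computed attacks. For $\mathcal L_2$ attacks we may take $\bar\epsilon=\epsilon+\Delta\varepsilon$.

**Lemma 3.** *Suppose (4) holds. Put $X=\|x\|+\bar\epsilon+\xi_0\sqrt{2k}$ and $\bar r=r+\xi\sqrt{2k}$. Then Assumption 1 holds for any $S_1\sim S_2$ with*
$$L=\frac{\bar r}{r}\max_{S_1\cup S_2}X\big(b(y)+c_1Xr\big),\qquad\kappa=\max_{S_1\cup S_2}\big(b(y)+(c_1+c_2)X\bar r\big).$$

**Corollary 1.** *Under Assumption 1, for any $B^*,\zeta>0$,*
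$$P(E^c|S_j)\le\frac{2dL\zeta}{B^*}\Big(\frac1r+\frac1\xi\Big),\qquad j=1,2.\tag{5}$$
*If $\eta_t\le\zeta/B^*$ for all $t$, then both GD and SGD satisfy*
$$\mathbb E\Delta_T\le2\Big[\kappa\Delta\varepsilon+eL\Big(\frac1n+P(E^c|S_1)\Big)\Big]\sum_{t=1}^T\eta_t.\tag{6}$$
*In particular, (1) and (2) hold in the setting of Section 3.2, and the square-root terms in (2) can be deleted.*

**Remark 1** ($\mathcal L_\infty$ attack). The attack norm enters only through $\bar\epsilon$. For $\mathcal L_\infty$ attacks, take $\bar\epsilon=\sqrt d\,\epsilon+\Delta\varepsilon$.

**Remark 2** (Sharpness). For $h(w)=G\|w\|_1/\sqrt d$, the contact set is $\{w:\min_j|w_j|\ge\eta G/\sqrt d\}$. At $\theta=0$, the noise misses it with probability of order $\min\{1,\eta dG/\xi\}$. Thus Lemma 2 is sharp up to a constant when $\xi\le r$. Particular models can do better. For $\mathcal L_2$ classification, the exceptional event used by XSC has probability $O((\zeta/\xi)^d)$. Any such bound on $P(E^c|S_1)$ can be inserted in (6).

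## 5 Conclusion

The stability of noise-injected adversarial training follows from the nonexpansiveness of a gradient step at contact points. This property keeps neighboring trajectories close, and it makes contact points abundant. The statistical model is needed only to compute two Lipschitz constants. The argument relies on convexity, and extending it to neural networks is a natural next question.

## A Proofs

We use two textbook facts. First, a 1-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ does not increase Lebesgue measure (Evans and Gariepy, 2015, Chapter 2). Second, for a finite convex function $h$ and any choice $g$ of subgradients,
$$h(v)-h(w)=\int_0^1\langle g(w+s(v-w)),v-w\rangle\,ds.\tag{7}$$
Subgradients are locally bounded, so (3) passes to limits. Contact sets are therefore closed, and in the adversarial setting they are jointly closed in $(w,\widetilde x)$. This settles their measurability.

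### A.1 Contact Points

*Proof of Lemma 1.* A subgradient $g'$ at $w$ exists. By (3), it satisfies $\langle g'-g_w,v-w\rangle\le\|v-w\|^2/(2\eta)$ for all $v$, which forces $g'=g_w$.

Put $D=g_u-g_w$ and $v=w+\eta D$. Using convexity twice,
$$h(v)\ge h(u)+\langle g_u,v-u\rangle\ge h(w)+\langle g_w,u-w\rangle+\langle g_u,v-u\rangle.$$
Comparison with (3) gives $\langle D,v-u\rangle\le\eta\|D\|^2/2$, that is, $\eta\|D\|^2\le2\langle D,u-w\rangle$. This is equivalent to $\|u-w-\eta D\|^2\le\|u-w\|^2$. $\square$

*Proof of Lemma 2.* Translate so that $\theta=0$. We may assume $\eta G<r$, since otherwise the bound is at least one. Write $C=C_\eta(h)$ and $B_R=B_2(0,R)$. By Lemma 1, the map $\Phi(w)=w-\eta g_w$ is 1-Lipschitz on $C$.

Fix $a\in\mathbb R^d$. By (7), $h(v)\le h(0)+G\|v\|+G\|v\|^2/(2r)$. Since $G/r<1/\eta$, the function $h(v)-\|v-a\|^2/(2\eta)$ attains its maximum at some $w$. Expanding the square shows that (3) holds with $g_w=(w-a)/\eta$. Hence $w\in C$, $\Phi(w)=a$, and
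$$\|a\|\ge\|w\|-\eta G(1+\|w\|/r).$$

The right side is strictly increasing in $\|w\|$. So if $\tau:=\eta G(1/r+1/R)<1$, then $\Phi(C\cap B_R)$ contains $B_{(1-\tau)R}$. Since $\Phi$ does not increase volume,
$$\frac{\operatorname{vol}(B_R\setminus C)}{\operatorname{vol}(B_R)}\le1-(1-\tau)^d\le \eta dG\Big(\frac1r+\frac1R\Big).\tag{8}$$
The final bound is trivial if $\tau\ge1$.

It remains to write the Gaussian as a mixture of uniform distributions on balls. Its density is $\rho(\|w\|)=\int_{\|w\|}^\infty-\rho'(s)\,ds$, where $-\rho'(s)=(d/\xi^2)s\rho(s)$. Thus $\delta$ is uniform on $B_R$ for a random radius $R$ with density $-\rho'(s)\operatorname{vol}(B_s)$. In polar coordinates,
$$\mathbb E\frac1R=\frac d{\xi^2}\int_0^\infty\rho(s)\operatorname{vol}(B_s)\,ds=\frac{\mathbb E\|\delta\|}{\xi^2}\le\frac1\xi.$$
Averaging (8) over $R$ proves the lemma. $\square$

### A.2 Stability with Noise Injection

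*Proof of Theorem 1.* Condition on the first $t-1$ iterations, and write $\theta_j=\theta_j^{(t-1)}$. Let $g_j$ be the exact subgradient at $\theta_j+\delta$ for the noisy $I$-th sample of $S_j$. Projection is nonexpansive, so Assumption 1(b) gives, for SGD,
$$\mathbb E\Delta_t\le\mathbb E\|\theta_1-\theta_2-\eta_t(g_1-g_2)\|+2\eta_t\kappa\Delta\varepsilon.\tag{9}$$
The same bound holds for GD, by Jensen's inequality over $I$.

Let $F$ be the event that $I$ is the replaced index, or that $\theta_1+\delta$ lies outside the contact set $C_{\eta_t}$ of the first run's sampled loss. Then $P(F)\le s:=1/n+q(\eta_t)$.

Outside $F$, both runs use the same convex function. By Lemma 1 with $w=\theta_1+\delta$ and $u=\theta_2+\delta$, the norm in (9) is at most $\Delta_{t-1}$. On $F$, it is at most $\Delta_{t-1}+\eta_t(\|g_1\|+\|g_2\|)$.

Assumption 1(a) gives $\mathbb E\|g_j\|^k\le L^k$. By Hölder's inequality and $s\ge1/n$,
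$$\mathbb E\big[\|g_j\|1_F\big]\le Ls^{1-1/k}\le n^{1/k}Ls=eLs.$$
Therefore $\mathbb E\Delta_t\le\Delta_{t-1}+2\eta_t(\kappa\Delta\varepsilon+eLs)$. Taking expectations and summing from $\Delta_0=0$ proves the first claim.

For the second claim, note that $\max\{1,\|w\|/r\}\le1+\|w-\theta\|/r$ when $\|\theta\|\le r$. Apply Lemma 2 conditionally on $\widetilde x$, and use $\mathbb EG(\widetilde x,y)\le L$. For every sample of either dataset,
$$P\big(\theta+\delta\notin C_\eta(h(\cdot\,;\widetilde x,y))\big)\le\eta dL\Big(\frac1r+\frac1\xi\Big).\tag{10}$$
This gives the bound on $q(\eta)$. $\square$

### A.3 Regression and Classification

*Proof of Lemma 3.* Put $U=\|\widetilde x\|+\bar\epsilon$, so that attacked inputs have norm at most $U$. For two such inputs $x'$ and $x''$, the formula $\nabla_wl(w,x',y)=\phi'(x'^\top w,y)x'$ and (4) give
$$\|\nabla_wl(w,x',y)\|\le U\big(b+c_1U\|w\|\big),$$
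$$\|\nabla_wl(w,x',y)-\nabla_wl(w,x'',y)\|\le\big(b+(c_1+c_2)U\|w\|\big)\|x'-x''\|.$$
We may therefore take $G=U(b+c_1Ur)$.

A standard normal $Z$ satisfies $|Z|_{2k}\le\sqrt{2k}$. Minkowski's inequality applied to $\sum_j\delta_j^2$ gives $\big|\|\delta\|\big|_{2k}\le\xi\sqrt{2k}$, and likewise for the data noise. Hence $|U|_{2k}\le X$ and $\big|r+\|\delta\|\big|_{2k}\le\bar r$. Both parts of Assumption 1 now follow from the independence of $U$ and $\delta$. $\square$

*Proof of Corollary 1.* Put $\beta=B^*/\zeta$ and $w=\theta+\delta$. If $w\in C_{2/\beta}$, then Lemma 1 and the triangle inequality give $(2/\beta)\|g(v)-g(w)\|\le2\|v-w\|$ for all $v$. So $E$ holds, and (10) implies (5).

Conversely, on $E$, identity (7) gives (3) with $g_w=g(w)$ for every $\eta\le1/\beta$. Thus $q(\eta_t)\le P(E^c|S_1)$, and Theorem 1 implies (6).

Finally, consider the setting of Section 3.2. Its noise levels give $X=\|x\|+\bar\epsilon+o(1)$ and $\bar r=r+o(1)$. The constants in Lemma 3 thus have the order of the noiseless Lipschitz bounds used by XSC. They are at most deterministic numbers $L^*,\kappa^*$ with probability tending to one over the data; for instance, take their $(1-1/n)$-quantiles. On this event, (6) implies (2). Any choice $\zeta=o\big(\xi\min\{1,B^*/(dL^*)\}\big)$ in (5) gives (1). $\square$
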